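\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath, amssymb, amsthm, hyperref}

\newtheorem{assumption}{Assumption}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\ReLU}{ReLU}
\newcommand{\Ex}{\mathbb E}

\begin{document}

\title{Efficient neural network representation for image classification\\from conditional low-rankness alone}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}

An image classifier is known to have a neural network representation of polynomial size under two assumptions: labeled images show only polynomially many configurations on the boundary of a region, and the classifier has constant rank across the boundary once the configuration on it is fixed. The first assumption fails for every label that survives pixel noise. Here, we remove it. The second assumption alone yields a single network of polynomial size and logarithmic depth that classifies every image correctly with high probability after an arbitrarily small constant rate of noise. The same network is exact on all images when the first assumption does hold. We also prove that exponential size can be necessary if both the first assumption and the noise are absent, and that the tree architectures used previously cannot achieve our result.

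\end{abstract}

\section{Introduction}

Almost all functions of an image are too complex for any neural network of reasonable size. A theory of image classification should therefore identify structural properties that force a small network to exist, and these properties should be as weak as possible. We work in the following setting.

An image is an element of $\{0,1\}^\Omega$, where $\Omega=\{1,\ldots,n\}^2$ is the set of pixels, $n\ge2$, and $0,1$ stand for white and black. A label is described by its indicator function $f:\{0,1\}^\Omega\to\{0,1\}$. A representation of $f$ is efficient if it has $\poly n$ parameters.

Huang \cite{Hua17} derived an efficient representation from two assumptions modeled on handwritten digits. The first is that only polynomially many configurations occur on a row, or on the boundary of a rectangle, among the images with $f(x)=1$. The second, which we call conditional low-rankness, is that $f$ has rank $O(1)$ as a matrix between the two sides once this configuration is fixed. Together they bound the rank of $f$ across the boundary by a polynomial. The main theorem of \cite{Hua17} turns this bound into a convolutional arithmetic circuit (ConvAC) \cite{CSS16} with polynomially many channels.

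The first assumption is fragile. Flip each pixel of an image independently with a constant probability $0<\eta\le1/2$. If the result carries the label with probability at least $1/2$, then every row takes at least $(1-\eta)^{-n}/2$ values among the labeled images.

In this paper, we show that conditional low-rankness suffices by itself. For every constant $\eta>0$ and every $\epsilon>0$, it implies that there is a network of size $\poly(n/\epsilon)$ and depth $O(\log(n/\epsilon))$ with the following property: for \emph{every} image, the network agrees with $f$ on a noisy copy of the image with probability at least $1-\epsilon$ (Theorem \ref{t1}). The network does not depend on the underlying image, which is completely unrestricted. If the first assumption holds as well, the network equals $f$ everywhere, so that the efficient exact representation is retained. As a corollary, conditional low-rankness gives an efficient network that makes no error on any image whose label is stable under noise.

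Our statement differs from that of \cite{Hua17} in two respects: it involves noise, and the network is not a tree. Both changes are forced. Without noise, there are functions of conditional rank $1$ that need networks of size $2^{\Omega(n)}$ (Theorem \ref{t2}). With noise, there is a function of conditional rank $2$ for which every tree tensor network, including the ConvAC of \cite{Hua17}, needs $2^{\Omega(n)}$ channels (Theorem \ref{t3}).

\section{Assumptions} \label{s2}

In this section, we state the two assumptions precisely and define the noise model. Logarithms are natural unless a base is shown.

Let $x_i$ be the $i$th row of an image $x$. We call the part $x_{<i}$ above it a top and the part $x_{>i}$ below it a bottom. The assumption that we remove reads, in its version for rows, as follows.

\begin{assumption} [\cite{Hua17}] \label{a1}
For every $i$, the set $\{x_i:f(x)=1\}$ has $\poly n$ elements.
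\end{assumption}

It is convenient to regard $\Omega$ as a window in $\mathbb Z^2$, and $f$ as a function that ignores all pixels outside the window. A rectangle $A\subset\mathbb Z^2$ is a product of two finite intervals. Its boundary $\partial A$ consists of its first and last rows and columns, and its interior is $A^\circ=A\setminus\partial A$. For $y\in\{0,1\}^{\partial A}$, define the matrix
\begin{equation}
F_{A,y}(x_{A^\circ},x_{\Omega\setminus A})=f(x),\quad\text{where }x_{\partial A}=y.
\end{equation}
A side of $A$ that lies outside the window fixes no relevant pixel. Thus, up to repeated rows, these matrices include
\begin{equation}
F_{i,y}(t,b)=f(t,y,b),
\end{equation}
where $t$ is a top, $y$ is a configuration of the $i$th row, and $b$ is a bottom. They also include the analogous matrices for columns. Let $\rho\ge1$ be the least integer such that $\rank F_{A,y}\le\rho$ for all $A,y$.

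\begin{assumption} [conditional low-rankness \cite{Hua17}] \label{a2}
$\rho=O(1)$.
\end{assumption}

Ref. \cite{Hua17} writes out both assumptions for rows, and uses their extensions to rectangles for its main theorem. Assumption \ref{a2} above is the extension of the second one.

Two configurations on $A$ are \emph{equivalent} if they have the same boundary configuration $y$ and index identical rows of $F_{A,y}$. Let $R\ge2$ be the least integer that bounds the number of equivalence classes for every given pair $A,y$. A row of a $0$-$1$ matrix is determined by its entries in a set of spanning columns, so
\begin{equation}
\rho\le R\le2^\rho.
\end{equation}
Hence, Assumption \ref{a2} says that $R=O(1)$. We keep track of $\rho$ and $R$ below, and our bounds hold for all values of these parameters.

\begin{lemma} \label{l1}
Let $B\subset A$ be rectangles. If two configurations on $A$ agree outside $B$ and are equivalent on $B$, then they are equivalent on $A$.
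\end{lemma}

\begin{proof}
They agree outside $B^\circ\subset A^\circ$, and in particular on $\partial A$. Any common extension outside $A$ is a common extension outside $B$, and so gives the same value of $f$.
\end{proof}

Assumption \ref{a2} is much weaker than the two assumptions together. For example, attach to each $2\times2$ block an integer that depends on its four pixels, and let $f$ depend on the sum of these integers modulo $q\ge2$. A block that meets $A^\circ$ lies in $A$, so $R\le q$. For such a function, all $2^n$ row configurations can occur among the labeled images.

A distribution $\nu$ on configurations is \emph{$\eta$-noisy} if the pixels are independent and each is black with a probability in $[\eta,1-\eta]$. The basic example is the distribution $\nu_a$ obtained by flipping each pixel of an image $a$ with probability $\eta$. Every $\eta$-noisy distribution on images is a mixture of the $2^{n^2}$ distributions $\nu_a$. Until Sec. \ref{s5}, we take $\eta,\epsilon\in(0,1/2]$, and $c$ denotes an absolute constant that may differ between statements.

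\section{Dictionaries} \label{s3}

In this section, we show that noise provides a substitute for Assumption \ref{a1}. The top of a noisy image has exponentially many possible configurations in each column. Nevertheless, it can be replaced, without affecting $f$, by a top all of whose columns come from short lists that are fixed in advance.

A \emph{$K$-dictionary} consists of nonempty lists $T_{ij}\subset\{0,1\}^{i-1}$ and $B_{ij}\subset\{0,1\}^{n-i}$ for $1\le i,j\le n$, each with at most $K$ elements. Let $T_i=\prod_jT_{ij}$ be the set of tops whose $j$th column lies in $T_{ij}$ for all $j$, and define the set of bottoms $B_i$ likewise. The dictionary \emph{covers} an image $x$ if, for every $i$,
\begin{itemize}
\item the row of $F_{i,x_i}$ indexed by $x_{<i}$ is in the span of the rows indexed by $T_i$, and
\item the column of $F_{i,x_i}$ indexed by $x_{>i}$ is in the span of the columns indexed by $B_i$.
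\end{itemize}

The construction of a dictionary rests on the following fact. If an equivalence class is reasonably likely under a noisy distribution, then it remains so when a typical line is overwritten with uniformly random bits. These bits carry no information about the underlying image.

\begin{lemma} \label{l2}
Let $P=\{0,\ldots,m\}^2$, or a translate of this square, with $m\ge2$ even. Fix the configuration on $\partial P$, and let $\nu$ be an $\eta$-noisy distribution on $P^\circ$. Let $E$ be an equivalence class with this boundary configuration, and let $p=\nu(E)$. Obtain $\nu^i$ from $\nu$ by making the $i$th row of $P^\circ$ uniformly random. Then,
\begin{equation} \label{line}
\sum_{i=1}^{m-1}\log\frac1{\nu^i(E)}\le\frac m{\eta^4}\log\frac{2R}p.
\end{equation}
The same holds for columns.
\end{lemma}

\begin{proof}
Write $\beta=1/\eta\ge2$, $\ell=\log(1/p)$, and $\mu=\nu(\,\cdot\mid E)$. Let $X_{ij}$ be the interior pixels, $\nu_{ij}$ their distributions under $\nu$, and $X_j$ the $j$th column of $P^\circ$. For $0\le j\le m$, let $S_j$ be the equivalence class of the configuration on the rectangle formed by columns $0,\ldots,j$ of $P$. The class $S_j$ determines $X_j$, and takes at most $R$ values given $X_j$. By Lemma \ref{l1}, it is a function of $S_{j-1}$ and $X_j$ (where $X_m$ is empty). Moreover, $S_0$ is fixed, and conditioning on $E$ amounts to fixing $S_m$. Thus, the $\mu$-probability of a sequence $(S_1,\ldots,S_{m-1})$ is a product of factors, each involving two consecutive terms. It follows that under $\mu$, given all $S_j$ of one parity, those of the other parity are independent, and the conditional distribution of each $S_j$ depends only on $S_{j-1},S_{j+1}$.

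Fix a row $i$. For $1\le j\le m-1$, define
\begin{equation}
w_j=\frac1{2\nu_{ij}(X_{ij})},\quad\bar w_j=\Ex_\mu[w_j\mid S_{j-1},S_{j+1}],\quad r_j=\frac{w_j}{\bar w_j},\quad\Delta_j=\bar w_j-1.
\end{equation}
We have $w_j,\bar w_j\in[1/2,\beta/2]$, $r_j\le\beta$, and $|r_j-w_j|\le\beta|\Delta_j|$. Conditioning on the classes with odd indices gives
\begin{equation}
\frac{\nu^i(E)}p=\Ex_\mu\prod_jw_j=\Ex_\mu\Big[\prod_{j\text{ odd}}w_j\prod_{j\text{ even}}\bar w_j\Big]=\Ex_\mu\Big[\prod_{j\text{ odd}}r_j\prod_j\bar w_j\Big].
\end{equation}
Given the classes with even indices, the $r_j$ with odd $j$ are independent and have mean $1$. Their product is therefore a probability density with respect to $\mu$. We apply Jensen's inequality with this density, and in each term average out the factors $r_j$ that are conditionally independent of the rest:
\begin{equation} \label{jensen}
\log\frac{\nu^i(E)}p\ge\sum_{j\text{ odd}}\Ex_\mu\log\bar w_j+\sum_{j\text{ even}}\Ex_\mu[r_{j-1}r_{j+1}\log\bar w_j].
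\end{equation}
Since $\bar w_j\ge1/2$, we have $\log\bar w_j\ge\Delta_j-2\Delta_j^2$. For even $j$, this implies
\begin{equation}
r_{j-1}r_{j+1}\log\bar w_j\ge w_{j-1}w_{j+1}\Delta_j-\beta^2(|\Delta_{j-1}|+|\Delta_{j+1}|)|\Delta_j|-2\beta^2\Delta_j^2.
\end{equation}
In the expectation of each term linear in $\Delta_j$, we may replace $\Delta_j$ by $w_j-1$, because $w_{j\pm1}$ is a function of $S_{j\pm1}$. Also, $\sum_j|\Delta_j\Delta_{j+1}|\le\sum_j\Delta_j^2$. Restoring the index $i$ and summing Eq. (\ref{jensen}) over the rows, we obtain
\begin{gather}
\sum_i\log\frac p{\nu^i(E)}\le-\Ex_\mu\Psi+3\beta^2\sum_{i,j}\Ex_\mu\Delta_{ij}^2, \label{two}\\
\Psi=\sum_i\Big(\sum_{j\text{ odd}}(w_{ij}-1)+\sum_{j\text{ even}}w_{i,j-1}w_{i,j+1}(w_{ij}-1)\Big).
\end{gather}

We bound the two terms in turn. Under $\nu$, reveal the pixels of the odd columns one by one, and then those of the even columns. This exhibits $\Psi$ as a sum of fewer than $m^2$ martingale differences, each at most $\beta^3$ in absolute value. By Hoeffding's lemma, $\Ex_\nu e^{-\Psi/(\beta^3m)}\le e^{1/2}$. Since $\mu\le\nu/p$, Jensen's inequality gives
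\begin{equation} \label{first}
-\Ex_\mu\Psi\le\beta^3m(\ell+1/2).
\end{equation}

Let $D$ denote relative entropy, and put $d_{ij}=\Ex_\mu D(\mu(X_{ij}\mid S_{j-1},S_{j+1})\,\|\,\nu_{ij})$. The two values of $w_{ij}$ differ by at most $\beta/2$, and $\Ex_\nu w_{ij}=1$. Pinsker's inequality therefore yields $\Ex_\mu\Delta_{ij}^2\le\beta^2d_{ij}/8$. Let $J$ be the set of odd, or the set of even, indices in $\{1,\ldots,m-1\}$, and let $J'$ be its complement. Put $U=(X_j)_{j\in J}$, $V=(X_j)_{j\in J'}$, and $Z=(S_j)_{j\in J'}$. Relative entropy with respect to a product distribution is superadditive, and $Z$ determines $V$. Hence,
\begin{align}
\sum_i\sum_{j\in J}d_{ij}&\le\Ex_\mu D(\mu(U\mid Z)\,\|\,\nu(U))=\Ex_\mu D(\mu(U\mid V)\,\|\,\nu(U))+I_\mu(U;Z\mid V)\nonumber\\
&\le D(\mu\,\|\,\nu)+H_\mu(Z\mid V)\le\ell+|J'|\log R,
\end{align}
where $I_\mu$ and $H_\mu$ are mutual information and entropy. Adding the two choices of $J$,
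\begin{equation} \label{second}
\sum_{i,j}\Ex_\mu\Delta_{ij}^2\le\frac{\beta^2}8(2\ell+m\log R).
\end{equation}
By Eqs. (\ref{two}), (\ref{first}), (\ref{second}) and $\beta,m\ge2$, the left-hand side of Eq. (\ref{line}) is at most
\begin{equation}
m\ell+\beta^3m\Big(\ell+\frac12\Big)+\frac{3\beta^4}8(2\ell+m\log R)\le m\beta^4\Big(\frac{15}{16}\ell+\frac14+\frac38\log R\Big)\le m\beta^4\log\frac{2R}p.
\end{equation}
The statement for columns follows by symmetry.
\end{proof}

For $\Lambda\subset P^\circ$, define the \emph{cost} of $\Lambda$ for the class $E$ as $\log(1/q)$, where $q$ is the fraction of the configurations on $\Lambda$ that occur in some member of $E$.

\begin{corollary} \label{c1}
In the setting of Lemma \ref{l2}, choose at most $36$ lines independently at random. Suppose that each is horizontal or vertical, with its direction fixed, and takes no position with probability greater than $8/m$. If the random set $\Lambda\subset P^\circ$ is contained in their union, then its expected cost is at most $(9/\eta^4)^{36}\log(2R/p)$.
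\end{corollary}

\begin{proof}
Make the pixels of $P^\circ$ on the lines uniformly random, one line at a time. The distribution stays $\eta$-noisy. A line that misses $P^\circ$ changes nothing, so by Lemma \ref{l2} each step multiplies the expectation of $\log(2R/\nu(E))$ by at most $1+8/\eta^4\le9/\eta^4$. The final distribution $\nu'$ is uniform on $\Lambda$, and hence $q\ge\nu'(E)$.
\end{proof}

We use such lines to enclose the top in rectangles whose boundaries have short descriptions. The content of each rectangle can then be specified by its equivalence class. The rectangles grow in proportion to their distance from the $i$th row, so that a column meets only $O(\log n)$ of them.

\begin{lemma} \label{l3}
There is a $K$-dictionary with
\begin{equation} \label{K}
K\le(n^{\log R}/\epsilon)^{\eta^{-c}}
\end{equation}
that, for every $\eta$-noisy distribution $\nu$, covers $x\sim\nu$ with probability at least $1-\epsilon$.
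\end{lemma}

\begin{proof}
We describe a procedure that rewrites the top $x_{<i}$ with the help of a random seed. Bottoms are treated by reflection. Extend $x$ outside $\Omega$ with uniformly random pixels. Use coordinates $(h,u)$, where $h$ is the height above the $i$th row and $u$ is the column index.

\emph{Tiles and frames.} For integers $k\ge1$ and $q$, the square
\begin{equation}
P=[2^k,2^{k+1}]\times[q2^k,(q+1)2^k]
\end{equation}
is a \emph{tile} of level $k$. The tiles cover all heights $h\ge2$, and distinct tiles share only boundary pixels. Two tiles are \emph{neighbors} if they intersect. Counting itself, a tile of level $k$ has at most $9$ neighbors: $4$, $3$, and $2$ at levels $k-1$, $k$, and $k+1$, respectively.

Each tile of level $k\ge2$ that meets $\Omega$ receives a \emph{frame}. This is the rectangle obtained by moving its four sides outward by four \emph{offsets} in $\{1,\ldots,2^{k-2}\}$, to be chosen below. The frame is contained in the union of the neighbors of the tile, and meets no other tile. The heights of its horizontal sides are not powers of $2$, and the column indices of its vertical sides are not multiples of $2^{k-1}$. Thus, each side meets the boundary of any tile in at most two pixels.

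Let $\Gamma$ be the union of the boundaries of all frames. For each tile $P$, the set $\Gamma\cap P$ depends on at most $36$ offsets and lies on the corresponding lines, and $|\Gamma\cap\partial P|\le72$. Let $E_P$ be the class of $x$ on $P$, let $p_P$ be the probability of this class given $x_{\partial P}$, and let $c_P$ be the cost of $\Gamma\cap P^\circ$ for $E_P$. If $P$ has side length $m$, then each relevant offset has at least $m/8$ possible values. By Corollary \ref{c1}, for fixed $x$ and independent uniform offsets,
\begin{equation} \label{avg}
\Ex c_P\le(9/\eta^4)^{36}\log(2R/p_P).
\end{equation}

\emph{The procedure.} For each offset, the seed contains an infinite sequence of uniformly random candidate values. For each tile $P$, it contains an infinite sequence of uniformly random configurations on $P^\circ$. All these are independent of each other and of $x$. There are three stages.

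First, fix the offsets one at a time in a prescribed order. Let $\phi_P$ be the expectation of $c_P$ when the offsets not yet fixed are uniform. The current offset affects $\phi_P$ for at most $9$ tiles. We take the first candidate that increases none of these $\phi_P$ by more than a factor of $18$. By Markov's inequality, at least half of all values qualify. The index of the chosen candidate therefore has expectation at most $2$, given $x$ and the earlier choices. Each $\phi_P$ changes at most $36$ times, so Eq. (\ref{avg}) shows that the final offsets satisfy
\begin{equation} \label{cost}
c_P\le C\log(2R/p_P)\quad\text{for all }P,\qquad C=(162/\eta^4)^{36}.
\end{equation}

Second, for each tile $P$ whose interior meets $\Gamma$, find the first configuration in its sequence whose restriction to $\Gamma\cap P^\circ$ occurs in $E_P$. Call its index $J_P$, and set $J_P=1$ for all other tiles. Replace the configuration on $P$ by the lexicographically first member of $E_P$ with this restriction. These replacements change disjoint sets of pixels and leave all tile boundaries intact.

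Third, go through the frames in a prescribed order. Replace the current configuration on each frame $A$ by the lexicographically first equivalent configuration that agrees with it on $\Gamma\cap A$. No pixel of $\Gamma$ changes during this stage. Number in advance, by integers from $1$ to $R$, the classes belonging to each rectangle and boundary configuration. Since $\partial A\subset\Gamma$, the configuration written on $A$ is determined by $A$, the set $\Gamma\cap A$, the pixels on this set, and the class number.

The procedure terminates almost surely. Each replacement exchanges equivalent configurations on a rectangle above the $i$th row. Hence, the resulting top indexes a row of $F_{i,x_i}$ identical to that of $x_{<i}$.

\emph{Describing a column.} The \emph{record} of a tile $P$ consists of the four candidate indices for its frame, the index $J_P$, the pixels on $\Gamma\cap\partial P$ (padded to $72$ bits), and the class number used for its frame. If $P$ has no frame, the entries concerning the frame are $1$. For a column $u$, let $\mathcal N_u$ be the set of tiles within three steps, in the neighbor relation, of a tile that meets this column inside $\Omega$. Then,
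\begin{equation}
|\mathcal N_u|\le M:=\lceil2\cdot9^3\log_2n\rceil.
\end{equation}
The seed and the records of $\mathcal N_u$ determine every pixel of the new top in column $u$ at height $h\ge4$. Indeed, such a pixel lies in a frame, and its final value is written by the last frame $A$ containing it. All frames containing it belong to tiles within one step, so $A$ and its class number are known. The frame $A$ lies in tiles within two steps, and these meet only frames of tiles within three steps. Thus, $\Gamma\cap A$ is known. The pixels on it are given by the indices $J_P$ and the recorded bits.

Let $W_u$ be the product of the $5|\mathcal N_u|$ indices in these records. The number of tuples of $N$ positive integers with product at most $W$ is at most $W^2(\sum_{j\ge1}j^{-2})^N\le2^NW^2$. Allowing $8$ possibilities for the three lowest pixels, we conclude that for a fixed seed, all runs with $W_u\le W$ together produce at most
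\begin{equation} \label{K0}
K_0=8W^2(2^{77}R)^M
\end{equation}
configurations of column $u$. Let these form the list $T_{iu}$ (adding an arbitrary element if there are none). The list depends on the seed and on $W$, but not on $x$ or $\nu$.

\emph{The probability of a long description.} Given $x$ and the candidate offsets, the $J_P$ are independent geometric variables with means $e^{c_P}$. By Eq. (\ref{cost}) and concavity, the conditional expectation of $J_P^{1/C}$ is at most $2R/p_P$. Given $x$, the product of the $4|\mathcal N_u|$ candidate indices has expectation at most $16^M$. Finally, given the pixels on all tile boundaries, the $p_P$ are independent, and $1/p_P$ has expectation at most $R$ because there are at most $R$ classes. Therefore,
\begin{equation}
\Ex W_u^{1/C}\le(32R^2)^M.
\end{equation}
Choose $W=(4n^2(32R^2)^M/\epsilon)^C$, so that $\Pr(W_u>W)\le\epsilon/(4n^2)$. Now take a seed for every $i$, for tops and for bottoms. A union bound over the $2n^2$ lists shows that the resulting random $K_0$-dictionary fails to cover $x\sim\nu$ with probability at most $\epsilon/2$.

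\emph{Fixing the seeds.} For each image $a$, with probability at least $1/2$ the random dictionary covers a set of $\nu_a$-measure at least $1-\epsilon$. Draw $n^2+1$ independent dictionaries. With positive probability, for each of the $2^{n^2}$ images $a$ at least one of them has this property. Merge their lists. The merged dictionary works for every $\nu_a$, and hence for every mixture of them. Its lists have at most $(n^2+1)K_0$ elements, and $\log K_0=O(C(\log n\log R+\log(1/\epsilon)))$. This proves Eq. (\ref{K}).
\end{proof}

\section{Neural network representation} \label{s4}

In this section, we turn a dictionary into a network and prove the main theorem. A network means a feedforward network with rectified linear units (ReLU), and its size is the number of weights and biases. The network never performs the rewriting of Sec. \ref{s3}. It uses only the fact that the rewritten tops and bottoms exist.

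The architecture has two parts. The first evaluates tensor trains \cite{Ose11} along each row and each pair of adjacent rows. The second, which does not depend on $f$ except through its dimensions, takes the results as the coefficients of a linear system and decides whether the system is solvable.

\begin{lemma} \label{l4}
For every $K$-dictionary, there is a network of size $\poly(nK\rho)$ and depth $O(\log(nK\rho))$, with outputs in $\{0,1\}$, that equals $f$ on all images covered by the dictionary.
\end{lemma}

\begin{proof}
Extend $f(t,y,b)$ bilinearly to formal linear combinations of tops and of bottoms. A \emph{product vector} on $T_i$ is a combination in which the top with columns $t_1,\ldots,t_n$ has coefficient $\prod_j\lambda_j(t_j)$, for some functions $\lambda_j$ on $T_{ij}$.

\emph{Reduction to $\rho$ vectors.} We claim that there are product vectors $\tau_{i,1},\ldots,\tau_{i,\rho}$ such that, for every $y$, the vectors $f(\tau_{i,\alpha},y,\cdot)$ span the same space as the rows of $F_{i,y}$ indexed by $T_i$. Suppose this space has dimension $d\ge1$. Choose $d$ columns on which these rows have rank $d$. The determinant of the vectors $f(\tau_{i,\alpha},y,\cdot)$, $\alpha\le d$, restricted to these columns, is a polynomial of degree at most $n\rho$ in the values of the functions $\lambda_j$. It is nonzero, because each individual top is a product vector. The product of these polynomials over $y$ is nonzero and has degree at most $n\rho2^n$. It therefore does not vanish at some point with coordinates in $\{0,\ldots,n\rho2^n\}$, which proves the claim. Choose product vectors $\sigma_{i,1},\ldots,\sigma_{i,\rho}$ on $B_i$ in the same way. We take every $\tau_{1,\alpha}$ to be the empty top and every $\sigma_{n,\gamma}$ to be the empty bottom.

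\emph{The linear system.} For an input $x$, define $\rho\times\rho$ matrices by
\begin{equation}
G_i(\alpha,\gamma)=f(\tau_{i,\alpha},x_i,\sigma_{i,\gamma}),\quad H_i(\alpha,\gamma)=f(\tau_{i,\alpha},x_i,x_{i+1},\sigma_{i+1,\gamma}).
\end{equation}
Let $e=(1~0~\cdots~0)$, and consider the following equations for row vectors $v_1,\ldots,v_n$:
\begin{equation} \label{sys}
v_1=e,\qquad v_{i+1}G_{i+1}=v_iH_i\quad(1\le i<n).
\end{equation}
Write $\theta_i=\sum_\alpha v_i(\alpha)\tau_{i,\alpha}$. The $i$th matrix equation says that
\begin{equation} \label{step}
f(\theta_{i+1},x_{i+1},b)=f(\theta_i,x_i,x_{i+1},b)
\end{equation}
for $b=\sigma_{i+1,1},\ldots,\sigma_{i+1,\rho}$.

Suppose $x$ is covered. By the condition on tops, we can choose the $v_i$, with $v_1=e$, so that $f(\theta_i,x_i,\cdot)=f(x_{<i},x_i,\cdot)$. This solves Eq. (\ref{sys}). Conversely, take any solution. By the condition on bottoms, the column $f(\cdot,x_{i+1},x_{>i+1})$ is a linear combination of the columns $f(\cdot,x_{i+1},\sigma_{i+1,\gamma})$. Hence, Eq. (\ref{step}) also holds for $b=x_{>i+1}$, and $f(\theta_i,x_i,x_{>i})$ does not depend on $i$. Comparing $i=1$ with $i=n$ gives $f(x)=v_nG_ne^T$. Thus, $f(x)=1$ if and only if Eq. (\ref{sys}) together with $v_nG_ne^T=1$ is solvable.

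\emph{The coefficients are tensor trains.} Fix $i$. Let $g(s_1,\ldots,s_n)$ be the restriction of $f$ to images whose $j$th column $s_j$ lies in $T_{ij}\times\{0,1\}^2\times B_{i+1,j}$. We may assume $g\ne0$, since otherwise $H_i=0$. For $0\le j\le n$, reshape $g$ into a matrix $g_j$ with row index $(s_1,\ldots,s_j)$ and column index $(s_{j+1},\ldots,s_n)$. The rows with a given $s_j$ have rank at most $\rho$, so $\rank g_j\le\chi:=4K^2\rho$. This is the argument of \cite[Lemma 1]{Hua17}, with the dictionary in place of Assumption \ref{a1}.

Choose a row basis of each $g_j$ from among its rows. Appending $s$ to the index of a basis row of $g_{j-1}$ gives the index of a row of $g_j$. Let $V_j(s)$ be the matrix expressing these rows in the basis of $g_j$. The basis of $g_0$ is its only row, and that of $g_n$ is the number $1$. By induction on $j$,
\begin{equation}
g(s_1,\ldots,s_n)=V_1(s_1)V_2(s_2)\cdots V_n(s_n).
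\end{equation}
By Cramer's rule, for each $j$ the entries of all the $V_j(s)$ have a common denominator, and the denominator and the numerators are at most $\chi!$ in absolute value. Since $\tau_{i,\alpha}$ and $\sigma_{i+1,\gamma}$ are product vectors, the sum over tops and bottoms in $H_i(\alpha,\gamma)$ can be carried out separately in each factor. Up to a denominator independent of $x$, this entry is therefore a product of $n$ integer matrices of dimension at most $\chi$ with $\poly(nK\rho)$-bit entries. The $j$th matrix depends only on the two pixels $x_{ij},x_{i+1,j}$. The same holds for $G_i$, with one pixel per matrix. Clearing denominators makes the system integral.

\emph{Implementation.} Threshold circuits of polynomial size and constant depth can add polynomially many integers and multiply two integers \cite{CSV84}. They can thus multiply two integer matrices. Using a balanced tree, they can multiply polynomially many integer matrices in logarithmic depth. This computes the coefficients of the system.

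A system $Lz=b$ is solvable if and only if $\rank L=\rank(L~b)$. The rank of a real matrix $L$ is its number of columns minus the multiplicity of $0$ as a root of the characteristic polynomial of $L^TL$ \cite{IMR80}. Berkowitz's formula \cite{Ber84} gives the coefficients of the characteristic polynomial of an $N\times N$ matrix as a product of $N$ Toeplitz matrices. Up to sign, their entries are $0$, $1$, or products of at most $N$ submatrices of the given matrix. Two further rounds of iterated matrix multiplication therefore decide solvability. Finally, a threshold gate tests whether an integer affine function $z$ of its inputs is positive, and this is computed by $\ReLU(z)-\ReLU(z-1)$.
\end{proof}

\begin{theorem} \label{t1}
Let $\eta,\epsilon\in(0,1/2]$, and let $Y_1,\ldots,Y_n\subset\{0,1\}^n$ be any sets with at most $L\ge1$ elements each. There is a network $\Phi$ with outputs in $\{0,1\}$, of size at most
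\begin{equation}
s=L^c(n^{\log R}/\epsilon)^{\eta^{-c}}
\end{equation}
and depth $O(\log s)$, such that:
\begin{enumerate}
\item[(i)] $\Pr_{x\sim\nu}(\Phi(x)\ne f(x))\le\epsilon$ for every $\eta$-noisy distribution $\nu$;
\item[(ii)] $\Phi(x)=f(x)$ whenever, for each $i$, either $x_i\in Y_i$ or $F_{i,x_i}=0$.
\end{enumerate}
In particular, for constant $\eta$, Assumption \ref{a2} alone implies (i) with size $\poly(n/\epsilon)$ and depth $O(\log(n/\epsilon))$. If Assumption \ref{a1} also holds, we can have $\Phi=f$ on all images within the same bounds.
\end{theorem}

The guarantee (i) extends to all mixtures of the $\nu_a$. It thus applies when the clean image is drawn from an arbitrary distribution, with arbitrary correlations, before noise is added.

\begin{proof} [Proof of Theorem \ref{t1}]
Start with the dictionary of Lemma \ref{l3}. For each $i$ and each $y\in Y_i$, choose at most $\rho$ tops indexing a row basis of $F_{i,y}$ and at most $\rho$ bottoms indexing a column basis. Add their columns to the lists. Each list grows by at most $L\rho\le LR$, and all images in (ii) are now covered. Apply Lemma \ref{l4}. Under Assumption \ref{a1}, take $Y_i=\{x_i:f(x)=1\}$. Then $F_{i,y}=0$ for $y\notin Y_i$, so (ii) applies to every image.
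\end{proof}

The theorem has a consequence for inputs that are not random at all. Call an image $a$ \emph{$\eta$-stable} if $f(x)=f(a)$ with probability at least $2/3$ for $x\sim\nu_a$.

\begin{corollary} \label{c2}
For every constant $\eta>0$, Assumption \ref{a2} implies that some network of size $\poly n$ and depth $O(\log n)$ equals $f$ on all $\eta$-stable images.
\end{corollary}

\begin{proof}
We follow Adleman's argument \cite{Adl78}. Take $\Phi$ from Theorem \ref{t1} with $\epsilon=1/12$. If $a$ is stable and $z$ is a random pattern of flips, then $\Phi(a\oplus z)=f(a)$ with probability at least $7/12$. The majority over $O(n^2)$ independent patterns is wrong with probability less than $2^{-n^2}$. Some fixed choice of the patterns therefore works for all stable $a$.
\end{proof}

Exact representation does not require the conditional rank to be constant.

\begin{corollary} \label{c3}
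Suppose $\rho=\poly n$ and some $K$-dictionary with $K=\poly n$ covers every image. Then $f$ has an exact representation of size $\poly n$ and depth $O(\log n)$. The hypothesis holds under the rank condition used in \cite[Theorem 1]{Hua17}, namely that for every rectangle $A\subset\Omega$ the matrix $F_A(x_A,x_{\Omega\setminus A})=f(x)$ has rank $\poly|\partial A|$.
\end{corollary}

\begin{proof}
The first statement follows from Lemma \ref{l4}. For the second, $F_{A,y}$ is a submatrix of $F_{A\cap\Omega}$ up to repeated rows, so $\rho=\poly n$. Let $A$ consist of the first $i-1$ rows. The tops indexing a row basis of $F_A$ span the rows of $F_{i,y}$ for all $y$ simultaneously. Use their columns as the lists $T_{ij}$, and do the same for bottoms.
\end{proof}

\section{Lower bounds} \label{s5}

In this section, we show that the noise and the change of architecture in Theorem \ref{t1} are both necessary.

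\begin{theorem} \label{t2}
Let $0\le\eta\le1/2$ and $m=\min\{n,\lfloor(2\eta)^{-1/2}\rfloor\}$, with $m=n$ for $\eta=0$. There is a function $f$ with $\rho=1$ such that every network $\Phi$ satisfying $\Pr_{x\sim\nu_a}(\Phi(x)\ne f(x))\le1/8$ for all $a$ has size $2^{\Omega(m)}$.
\end{theorem}

For $\eta=0$, this says that Assumption \ref{a2} does not imply an efficient exact representation. Together, Theorems \ref{t1} and \ref{t2} also locate the noise level that is needed. At error $1/8$, Assumption \ref{a2} guarantees size $2^{\poly\log n}$ if and only if $\eta\ge1/\poly\log n$.

\begin{proof} [Proof of Theorem \ref{t2}]
Let $\Omega'=\{1,\ldots,m\}^2$. Let $\mathcal C$ be the set of the $2^{m-1}$ configurations on $\Omega'$ of the form $x_{uv}=z_u\oplus z_v$ with $z\in\{0,1\}^m$. Consider the $2^{|\mathcal C|}$ functions $f$ that depend only on $x_{\Omega'}$ and vanish unless $x_{\Omega'}\in\mathcal C$.

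All of them have $\rho=1$. To see this, write $A\cap\Omega'=I\times J$. If this set is empty or is all of $\Omega'$, then $F_{A,y}$ has identical rows or identical columns. Otherwise, we may assume by symmetry that $I\ne\{1,\ldots,m\}$, so that $\partial A$ contains $\{u\}\times J$ for some $u\in I$. If $J=\{1,\ldots,m\}$, this row determines the element of $\mathcal C$. If not, $\partial A$ also contains $I\times\{v\}$ for some $v\in J$, and the identity $x_{u'v'}=x_{uv'}\oplus x_{u'v}\oplus x_{uv}$ determines it on $I\times J$. In both cases, all nonzero rows of $F_{A,y}$ are equal.

Suppose each of these functions has a network of size at most $s$ with the stated accuracy. Take $a$ to be an element of $\mathcal C$ on a white background. With probability at least $1-\eta m^2\ge1/2$, no pixel of $\Omega'$ is flipped. Conditioned on this event, the error is at most $1/4$. By averaging over $\mathcal C$, we can fix the pixels outside $\Omega'$ so that the network is correct on at least $3/4$ of $\mathcal C$. Absorb the fixed pixels into the biases, and threshold the output at $1/2$.

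There are $(s+m)^{O(s)}$ architectures of size at most $s$ with $m^2$ inputs. With arbitrary real weights, each has Vapnik--Chervonenkis dimension $O(s^2)$ \cite{GJ95}. By Sauer's lemma, they realize $2^{O(ms^2)}$ functions on $\mathcal C$ in total. Each of these agrees on at least $3/4$ of $\mathcal C$ with at most $2^{0.82|\mathcal C|}$ functions. Hence, $ms^2=\Omega(2^m)$.
\end{proof}

A tree tensor network with $l$ channels is built on a binary tree whose leaves are the pixels. Each node outputs a vector of length at most $l$, which at a non-leaf node is a bilinear function of the outputs of its children. The root outputs a number. Both architectures of \cite{Hua17}, the ConvAC and the tensor train, have this form. Since the network of Theorem \ref{t1} has outputs in $\{0,1\}$, its error probability equals its mean squared error, which is the quantity we compare.

\begin{theorem} \label{t3}
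Let $f(x)$ be the parity of the number of pairs of horizontally or vertically adjacent black pixels. Then $\rho\le2$. For uniformly random $x$, every tree tensor network $g$ with $l$ channels, on any tree, satisfies
\begin{equation}
\Ex(f(x)-g(x))^2\ge\frac14\big(1-(l+1)2^{-n/96}\big).
\end{equation}
\end{theorem}

The uniform distribution is $\eta$-noisy for every $\eta\le1/2$. Thus, part (i) of Theorem \ref{t1} is false for these architectures.

\begin{proof} [Proof of Theorem \ref{t3}]
No pixel in the interior of a rectangle is adjacent to one outside the rectangle. Hence, each $F_{A,y}$ has at most two distinct rows.

Some node of the tree has a set $S$ of descendant pixels with $n^2/3\le|S|\le2n^2/3$. As a matrix between $S$ and its complement, $g$ has rank at most $l$. At least $n/3$ edges of the grid join the two sets. Indeed, if both contain a full row, then every column has such an edge. Otherwise, one of them contains no full row but meets at least $n/3$ rows, each of which has such an edge.

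Repeatedly select one of these edges, and discard the at most $32$ edges incident to its endpoints or their neighbors. We obtain $k\ge n/96$ disjoint edges with no other edges between their endpoints. Fix all remaining pixels arbitrarily. Up to the signs of its rows and columns, $1-2f$ becomes the $2^k\times2^k$ Hadamard matrix, all of whose singular values are $2^{k/2}$. The matrix $1-2g$ has rank at most $l+1$. By the Eckart--Young theorem, their squared Frobenius distance is at least $(2^k-l-1)2^k$. Divide by $4^{k+1}$ and average over the fixed pixels.
\end{proof}

\section{Discussions}

The closest earlier result is that of Huang \cite{Hua17}, from whom we take the setting, both assumptions, and the step from short lists to tensor trains. That paper and related works control the rank or the entanglement across a cut without conditioning on the boundary. Zhang \cite{Zha17} proposed an area law for image classifiers, but an area law does not by itself imply an efficient description \cite{GE16}. The counting in Theorem \ref{t2} is in the spirit of the latter paper. Alexander et al. \cite{ADRC23} showed that low entanglement under canonical partitions is necessary and sufficient for accurate prediction by locally connected tensor networks. Such criteria exclude the function of Theorem \ref{t3}, which is the sign pattern of the cluster state \cite{BR01}. It is known that overlapping architectures support more entanglement than trees \cite{LSCS19}, and that neural networks can simulate efficient tensor contractions \cite{SSC22}. Theorem \ref{t1} supplies a structural condition on $f$ under which this additional power is enough. Other recent criteria for representability use sampling of the coordinates \cite{Sze26} or the Walsh spectrum \cite{PCJ+26}, rather than conditional rank.

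Conditioning on a boundary is the defining operation for Markov random fields, which correspond to conditional rank $1$. The Hammersley--Clifford theorem gives them a short description under a positivity hypothesis, and it can fail without one \cite{Mou74, CM13}. Theorems \ref{t1} and \ref{t2} may be viewed as a counterpart for Boolean functions of any constant rank, with noise in the role of positivity. Yang et al. \cite{YSBP24} obtained networks of quasi-polynomial size for two-dimensional distributions whose conditional mutual information decays exponentially. That is an approximate version of rank $1$, whereas Assumption \ref{a2} permits conditional dependence at any distance.

Several ingredients of the proof have precedents. Perturbing a worst-case input is the idea of smoothed analysis \cite{ST04}. The averaging over rows in Lemma \ref{l2} is modeled on direct-sum arguments in information complexity \cite{BJKS04, BGW20}. The additional difficulty here is that the state passed along contains an entire column, which is why the two parities are treated separately. The tiles form a Whitney decomposition \cite{Whi34}, and describing a sample by its index in a shared random sequence is a standard device \cite{HJMR10}. The linear system (\ref{sys}) adapts the reconstruction of multiplicity automata \cite{BBB+00} and tensor trains \cite{OT10} from selected rows and columns.

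Finally, we note the limits of the result. The network is not a standard convolutional network, and the exponent in its size is very large, as we have not optimized constants. For a label that is destroyed by noise, part (i) of Theorem \ref{t1} says little, and the useful guarantee is part (ii). If $R=\poly n$, the theorem gives size $n^{O(\log n)}$ for constant $\eta$ and $\epsilon$. We do not know whether polynomial size is possible in this case, or under the weaker condition $\rho=\poly n$ without the dictionary assumed in Corollary \ref{c3}. As in \cite{Hua17}, we prove that a representation exists and do not give an efficient training algorithm.

\begin{thebibliography}{99}

\bibitem{Adl78}
L.~Adleman.
\newblock Two theorems on random polynomial time.
\newblock In {\em 19th Annual Symposium on Foundations of Computer Science}, pages 75--83, 1978.

\bibitem{ADRC23}
Y.~Alexander, N.~De~La~Vega, N.~Razin, and N.~Cohen.
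\newblock What makes data suitable for a locally connected neural network? A necessary and sufficient condition based on quantum entanglement.
\newblock arXiv:2303.11249, 2023.

\bibitem{BJKS04}
Z.~Bar-Yossef, T.~S. Jayram, R.~Kumar, and D.~Sivakumar.
\newblock An information statistics approach to data stream and communication complexity.
\newblock {\em Journal of Computer and System Sciences}, 68(4):702--732, 2004.

\bibitem{BBB+00}
A.~Beimel, F.~Bergadano, N.~H. Bshouty, E.~Kushilevitz, and S.~Varricchio.
\newblock Learning functions represented as multiplicity automata.
\newblock {\em Journal of the ACM}, 47(3):506--530, 2000.

\bibitem{Ber84}
S.~J. Berkowitz.
\newblock On computing the determinant in small parallel time using a small number of processors.
\newblock {\em Information Processing Letters}, 18(3):147--150, 1984.

\bibitem{BGW20}
M.~Braverman, S.~Garg, and D.~P. Woodruff.
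\newblock The coin problem with applications to data streams.
\newblock In {\em 61st Annual Symposium on Foundations of Computer Science}, 2020.

\bibitem{BR01}
H.~J. Briegel and R.~Raussendorf.
\newblock Persistent entanglement in arrays of interacting particles.
\newblock {\em Physical Review Letters}, 86(5):910--913, 2001.

\bibitem{CM13}
N.~Chandgotia and T.~Meyerovitch.
\newblock Markov random fields, Markov cocycles and the 3-colored chessboard.
\newblock arXiv:1305.0808, 2013.

\bibitem{CSV84}
A.~K. Chandra, L.~Stockmeyer, and U.~Vishkin.
\newblock Constant depth reducibility.
\newblock {\em SIAM Journal on Computing}, 13(2):423--439, 1984.

\bibitem{CSS16}
N.~Cohen, O.~Sharir, and A.~Shashua.
\newblock On the expressive power of deep learning: A tensor analysis.
\newblock In {\em 29th Annual Conference on Learning Theory}, pages 698--728, 2016.

\bibitem{GE16}
Y.~Ge and J.~Eisert.
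\newblock Area laws and efficient descriptions of quantum many-body states.
\newblock {\em New Journal of Physics}, 18(8):083026, 2016.

\bibitem{GJ95}
P.~W. Goldberg and M.~R. Jerrum.
\newblock Bounding the Vapnik--Chervonenkis dimension of concept classes parameterized by real numbers.
\newblock {\em Machine Learning}, 18:131--148, 1995.

\bibitem{HJMR10}
P.~Harsha, R.~Jain, D.~McAllester, and J.~Radhakrishnan.
\newblock The communication complexity of correlation.
\newblock {\em IEEE Transactions on Information Theory}, 56(1):438--449, 2010.

\bibitem{Hua17}
Y.~Huang.
\newblock Provably efficient neural network representation for image classification.
\newblock arXiv:1711.04606, 2017.

\bibitem{IMR80}
O.~H. Ibarra, S.~Moran, and L.~E. Rosier.
\newblock A note on the parallel complexity of computing the rank of order $n$ matrices.
\newblock {\em Information Processing Letters}, 11:162, 1980.

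\bibitem{LSCS19}
Y.~Levine, O.~Sharir, N.~Cohen, and A.~Shashua.
\newblock Quantum entanglement in deep learning architectures.
\newblock {\em Physical Review Letters}, 122(6):065301, 2019.

\bibitem{Mou74}
J.~Moussouris.
\newblock Gibbs and Markov random systems with constraints.
\newblock {\em Journal of Statistical Physics}, 10(1):11--33, 1974.

\bibitem{Ose11}
I.~V. Oseledets.
\newblock Tensor-train decomposition.
\newblock {\em SIAM Journal on Scientific Computing}, 33(5):2295--2317, 2011.

\bibitem{OT10}
I.~V. Oseledets and E.~E. Tyrtyshnikov.
\newblock TT-cross approximation for multidimensional arrays.
\newblock {\em Linear Algebra and its Applications}, 432(1):70--88, 2010.

\bibitem{PCJ+26}
N.~Paul, K.~Chen, J.~K. Jiang, H.~Zhao, and D.~Luo.
\newblock Walshness: an intrinsic neural-network representability metric for quantum states.
\newblock arXiv:2610.00505, 2026.

\bibitem{SSC22}
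O.~Sharir, A.~Shashua, and G.~Carleo.
\newblock Neural tensor contractions and the expressive power of deep neural quantum states.
\newblock {\em Physical Review B}, 106(20):205136, 2022.

\bibitem{ST04}
D.~A. Spielman and S.-H. Teng.
\newblock Smoothed analysis of algorithms: Why the simplex algorithm usually takes polynomial time.
\newblock {\em Journal of the ACM}, 51(3):385--463, 2004.

\bibitem{Sze26}
B.~Szegedy.
\newblock Holographic functions and neural networks.
\newblock arXiv:2605.22666, 2026.

\bibitem{Whi34}
H.~Whitney.
\newblock Analytic extensions of differentiable functions defined in closed sets.
\newblock {\em Transactions of the American Mathematical Society}, 36(1):63--89, 1934.

\bibitem{YSBP24}
T.-H. Yang, M.~Soleimanifar, T.~Bergamaschi, and J.~Preskill.
\newblock When can classical neural networks represent quantum states?
\newblock arXiv:2410.23152, 2024.

\bibitem{Zha17}
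Y.-H. Zhang.
\newblock Entanglement entropy of target functions for image classification and convolutional neural network.
\newblock arXiv:1710.05520, 2017.

\end{thebibliography}

\end{document}
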